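\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\textbf{#1}}\par\nopagebreak\smallskip\noindent}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{A short proof of the robustness of synchrosqueezing\\
to trend and heteroscedastic, dependent errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oscillations with drifting amplitude and frequency are usually recorded
together with a trend and noise. Chen, Cheng and Wu showed that the
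Synchrosqueezing transform (SST) recovers the instantaneous frequencies, the
components and the trend when the noise is heteroscedastic, dependent and has
only second moments. Their proof builds on the noiseless theory, and computes
means and variances of a random ratio and of thresholded coefficients. We give
a self-contained proof that needs none of these steps. The data are compared
directly with a harmonic signal on which SST is exact, and all the probability
bounds follow from one inequality for the remainder. The argument also covers
sampled data and yields identifiability of the model. We correct a factor of
two and a sampling condition in the original statements, and show by example
that both corrections are necessary.

\medskip\noindent
\emph{Keywords:} Generalized random process; Instantaneous frequency;
Seasonality; Synchrosqueezing transform; Trend
\end{abstract}

\section{Introduction}

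Many time series oscillate without being periodic. The yearly cycle of an
infectious disease may weaken after a vaccination campaign, and the rate of
breathing changes with the depth of sleep. In such examples the changing
amplitude and frequency are what one wants to estimate, and they have to be
separated from a trend and from correlated errors of varying size.

The Synchrosqueezing transform (SST) of \citet{DM} and \citet{DLW} is a
standard tool for this task. Its use in the presence of trend and general
errors is justified by the main theorem of \citet[Theorem 3.1]{CCW}, a paper we
call CCW and cite in the numbering of its arXiv version. The theorem bounds the
errors in the wavelet coefficients, the instantaneous frequencies, the
reconstructed components and the trend.

The proof in CCW is long for three reasons. First, it passes through the
noiseless theory of \citet{DLW}, removing the noise, the trend and the
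modulation one after another. Second, the frequency estimator is a ratio of
random variables, which is handled by a lemma on the mean and variance of a
truncated complex ratio. Third, the component estimator involves a threshold,
and its variance is found by a case analysis of covariances between thresholded
coefficients. The discrete-time version adds a term-by-term estimate of an
aliasing series.

We show that all of this can be omitted. Freeze the amplitudes and frequencies
at the time of interest. On the resulting harmonic signal $p$ the formulas of
SST are exact, so for every realization of the data $Y$ the errors are bounded
by wavelet coefficients of $Y-p$. These are linear in the noise. Minkowski's and
Chebyshev's inequalities control the integral of their modulus against any
measure on the scales. A point mass gives the bounds for the coefficients and
the frequencies, and the measure in the reconstruction formula gives the bound
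for the components. No moment of a ratio or of a thresholded variable is
computed, and no earlier result on SST is used.

Section \ref{sec:model} reviews related arguments and recalls the model.
Section \ref{sec:theory} defines the estimators and states the theorems.
Section \ref{sec:examples} explains two corrections to the statements in CCW,
and Section \ref{sec:discussion} is a short discussion. Complete proofs are
in the Supplementary.

\section{Model}\label{sec:model}

\subsection{Some related approaches}

\subsubsection{Noiseless signals}
Local approximation by a harmonic signal is the basis of Estimates 3.5--3.9 of
\citet{DLW}. Our Taylor bound, the identity used for the frequency error and
the bound on the effect of a threshold all have noiseless counterparts there.
The same approximation underlies the signal separation methods of \citet{CM}
and \citet{CJLL}.

\subsubsection{Bounded perturbations and Gaussian noise}
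The argument closest to ours is that of \citet[Theorems II.2 and II.4]{TBFW}.
They perturb the noiseless theorem, and treat Gaussian white noise by working on
an event where its wavelet coefficients are small. We borrow the idea of arguing
on such an event. \citet{Yang} extends it to wave packets and colored Gaussian
noise; see also \citet{DWW} and \citet{SWZ} for the Gaussian case. The events of
Thakur et al.\ and Yang are attached to a single scale, and their probabilities
are computed from Gaussian densities. Our event concerns an integral over
scales, which is what reconstruction requires, and needs only second moments.

\subsubsection{General errors}
\citet{WZ} obtain reconstruction bounds that are uniform in time for the SST
based on the short-time Fourier transform. They assume more than two moments and
decay of dependence, so their result does not contain that of CCW. We know of no
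proof of the latter other than the original one. From it we keep the use of
Chebyshev's inequality, the treatment of the variance function by Leibniz' rule,
the outline of the trend estimate, and Poisson summation for sampled data.

\subsection{Seasonality, trend and errors}

\begin{defn}\label{def:class}
Let $0<c_1<c_2$, $0<d<1$ and $\epsilon>0$. The class
$\mathcal A^{c_1,c_2}_{\epsilon,d}$ contains the functions
$f(t)=\sum_{k=1}^K A_k(t)\cos(2\pi\phi_k(t))$, with $A_k\in C^1(\RR)$ and
$\phi_k\in C^2(\RR)$, such that at all times
\[
c_1\le A_k,\,\phi_k'\le c_2,\qquad
|A_k'|,\,|\phi_k''|\le\epsilon\phi_k',\qquad
\phi_k'-\phi_{k-1}'\ge d(\phi_k'+\phi_{k-1}')\quad(k\ge2).
\]
\end{defn}

The last condition says that $\phi_k'/\phi_{k-1}'\ge(1+d)/(1-d)$, so $K$ is
bounded in terms of $c_1,c_2,d$. The continuous- and discrete-time models of CCW
are
\begin{align}
Y&=f+T+\sigma\Phi,\label{model:c}\\
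Y_n&=f(n\tau)+T(n\tau)+\sigma(n\tau)\Phi_n,\qquad n\in\ZZ.\label{model:d}
\end{align}
Here $f\in\mathcal A^{c_1,c_2}_{\epsilon,d}$, the trend $T$ is real,
$\sigma$ is a positive function and $\tau>0$ is the sampling interval. In
\eqref{model:c}, $\Phi$ is a centered stationary generalized random process. In
\eqref{model:d}, $(\Phi_n)$ is a time series.

\section{Method and Theory}\label{sec:theory}

\subsection{Notation and background material}

We write $\mathcal S$ for the Schwartz space,
$\widehat v(\xi)=\int v(t)e^{-2\pi i\xi t}\ud t$, and $u(g)$ for the action of a
distribution $u$ on a test function $g$. Bold letters denote sampled versions:
\[
\bs u(g)=\tau\sum_{n\in\ZZ}u(n\tau)g(n\tau),\qquad
\bs Y(g)=\tau\sum_{n\in\ZZ}Y_n\,g(n\tau).
\]
For a random variable $X$ put $\|X\|=(\EE|X|^2)^{1/2}$; norms with a subscript
are Lebesgue norms on $\RR$. We use Chebyshev's inequality in the form
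$\Pr\{|X|>\gamma s\}<\gamma^{-2}$ whenever $\|X\|\le s$. The power spectrum of
$\Phi$ is the measure $\eta$ for which
$\|\Phi(v)\|^2=\int|\widehat v|^2\ud\eta$, $v\in\mathcal S$
\citep[Chapter III]{GV}, and $(\sigma\Phi)(g)$ means $\Phi(\sigma g)$.

\subsection{Synchrosqueezing transform approach}

Take a wavelet $\psi\in\mathcal S$ with $\widehat\psi$ supported in
$[1-\Delta,1+\Delta]$, and let $\psi_{a,b}(t)=a^{-1/2}\psi((t-b)/a)$. At scale
$a>0$ and time $b$, SST uses the two test functions
\[
g_0=\overline{\psi_{a,b}},\qquad
g_1=(2\pi i)^{-1}\partial_b\overline{\psi_{a,b}}=-(2\pi i)^{-1}g_0'.
\]
The wavelet transform of $u$, its normalized time derivative and the
reassignment rule are
\[
W_u(a,b)=u(g_0),\qquad V_u(a,b)=u(g_1),\qquad \omega_u=V_u/W_u,
\]
with $\omega_u=\infty$ where $W_u=0$. Put
\[
I=\Big[\frac{1-\Delta}{c_2},\frac{1+\Delta}{c_1}\Big],\qquad
Z_k(b)=\Big[\frac{1-\Delta}{\phi_k'(b)},\frac{1+\Delta}{\phi_k'(b)}\Big]\subset I,
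\qquad \mathrm{d}m=a^{-3/2}\ud a .
\]
With a threshold $\Gamma\ge0$, the $k$th component and the trend are estimated by
\begin{equation}\label{estimators}
\widetilde f_k^{\,\Gamma,\CC}(b)
=2\int_{Z_k(b)}W_Y(a,b)\,\mathbf 1_{\{|W_Y(a,b)|>\Gamma\}}\ud m,
\qquad
\widetilde T=Y-2\re\int_I W_Y(a,\cdot)\ud m .
\end{equation}
For sampled data we replace $W_Y$ by $W_{\bs Y}$, take $b=n\tau$, and set
$\widetilde T_n=Y_n-2\re\int_IW_{\bs Y}(a,n\tau)\ud m$.

\subsection{Theory}

\begin{description}
\item[Assumption (A1):] $\Delta<d/(1+d)$ and
$\int\widehat\psi(\zeta)\zeta^{-1}\ud\zeta=1$. The trend $T$ is a $C^1$ function
and a tempered distribution, and
$|T(\psi_{a,b})|,\,|T'(\psi_{a,b})|\le C_T\epsilon$ for all $b\in\RR$ and
$0<a\le(1+\Delta)/c_1$.
\item[Assumption (A2):] $C_\eta:=\int(1+|\xi|)^{-2l}\ud\eta<\infty$ for a
positive integer $l$. The function $\sigma$ is smooth and bounded, and
$\epsilon_\sigma:=\max_{1\le j\le l}\|\sigma^{(j)}\|_\infty<\infty$.
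\item[Notation (N1):] Let $M_r=\int(1+|x|)^r|\psi(x)|\ud x$. The constant
$E_0>0$ depends only on $c_1,c_2,d,C_T,M_2$, and the constants $E_1,E_2$ only on
$c_1,c_2,l,C_\eta,M_1$. For $b\in\RR$ and $\gamma>1$ we abbreviate
\[
Q=E_1\sigma(b)+E_2\epsilon_\sigma,\qquad \rho=\gamma Q+E_0\epsilon .
\]
\end{description}

\begin{thm}[CCW, Theorem 3.1]\label{thm:c}
Let $Y$ follow \eqref{model:c}, and assume (A1) and (A2). There are constants as
in (N1) for which the following hold for every $b\in\RR$ and $\gamma>1$.
\begin{enumerate}
\item[(i)] If $a\in I$, then with probability greater than $1-\gamma^{-2}$,
\[
\Big|W_Y(a,b)-\frac{\sqrt a}{2}\sum_{k=1}^K A_k(b)e^{2\pi i\phi_k(b)}
\overline{\widehat\psi(a\phi_k'(b))}\Big|\le\rho .
\]
\item[(ii)] If $a\in Z_k(b)$ and $|W_f(a,b)|>2\rho$, then with probability
greater than $1-\gamma^{-2}$,
\[
|\omega_Y(a,b)-\phi_k'(b)|\le\frac{2(1+c_2)\rho}{|W_f(a,b)|}.
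\]
\item[(iii)] With probability greater than $1-\gamma^{-2}$, simultaneously for
all $k$ and all $\Gamma\ge0$,
\[
\big|\widetilde f_k^{\,\Gamma,\CC}(b)-A_k(b)e^{2\pi i\phi_k(b)}\big|
\le12K\sqrt{c_2}\,(\rho+\Gamma)\,\Delta .
\]
\item[(iv)] If $\varphi\in\mathcal S$, $\int\varphi=1$ and
$\varphi_{h,b}(t)=h^{-1}\varphi((b-t)/h)$, then for all small $h>0$,
\[
|\EE\widetilde T(\varphi_{h,b})-T(b)|\le7\sqrt{c_2}\,E_0\|\varphi\|_1\,\epsilon .
\]
\end{enumerate}
\end{thm}

Two remarks relate this to the statement printed in CCW.
\begin{enumerate}
\item[(a)] To obtain the bounds in their original form, take $\Gamma=Q$,
\[
(E_3,E_4)=2(1+c_2)(E_1,E_2),\qquad (E_5,E_6)=24K\sqrt{c_2}\,(E_1,E_2),\qquad
E_T=4\sqrt{c_2}\,E_0,
\]
and then enlarge $E_0$ by a factor depending on $c_1,c_2,d$. The original
hypothesis in (ii),
$|W_f|>\gamma(E_3\sigma(b)+E_4\epsilon_\sigma)+(C_T+1)\epsilon^{1/3}$ with
$\epsilon$ small, implies $|W_f|>2\rho$. Our constants depend on no more than
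those of CCW, though their values differ. We do not need $\epsilon$, $\sigma$ or
$\epsilon_\sigma$ to be small.
\item[(b)] The factor $1/2$ in (i) and the matching factors $2$ in
\eqref{estimators} are missing in CCW. They are forced because $f$ is real; see
Section \ref{ex:half}.
\end{enumerate}

For sampled data, (A2) is replaced by the following.
\begin{description}
\item[Assumption (A3):] $0<\tau\le(1-\Delta)/(2c_2)$, $\|\Phi_n\|\le1$ for all
$n$, and $\sigma$ is Lipschitz with constant $\epsilon_\sigma$.
\end{description}

\begin{thm}[CCW, Theorem 3.2, with corrected sampling condition]\label{thm:d}
Let $(Y_n)$ follow \eqref{model:d}, and assume (A1) and (A3). There are
constants as in (N1), with $E_1,E_2$ depending only on $c_1,c_2,M_1$, such that
for every $b=n\tau$ and $\gamma>1$, parts (i)--(iii) of Theorem \ref{thm:c} hold
with $\bs Y,\bs f$ in place of $Y,f$. Moreover, with probability greater than
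$1-\gamma^{-2}$,
\[
|\widetilde T_n-T(n\tau)|\le\gamma\sigma(n\tau)+6\sqrt{c_2}\,\rho .
\]
\end{thm}

\begin{enumerate}
\item[(c)] CCW allow $\tau\le(1-\Delta)/\{(1+\Delta)c_2\}$, under which the
conclusion is false; see Section \ref{ex:alias}. They also assume that
$(\Phi_n)$ is stationary and put conditions on $A_k''$, $T''$ and $\sigma''$.
None of these is needed.
\item[(d)] The original form follows as in (a). The factors $\tau^2$ printed in
CCW multiply constants that may depend on $\tau$. Their hypothesis in (ii) is
on $W_f$ rather than $W_{\bs f}$, which makes no difference for small $\epsilon$
because $W_{\bs f}-W_f=O(\epsilon)$ (Section \ref{proof:d}, Step 1).
\end{enumerate}

The deterministic part of the proof also gives identifiability of the model.

\begin{cor}[CCW, Theorem 2.2]\label{cor:id}
There are $\epsilon_0,E_I>0$, depending only on $c_1,c_2,d$, with the following
property. If $\epsilon\le\epsilon_0$, and $(A_k,\phi_k)_{k\le K}$ and
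$(A_k^*,\phi_k^*)_{k\le K^*}$ represent the same $f$ as in Definition
\ref{def:class}, then $K=K^*$ and, after adding an integer to each $\phi_k^*$,
\[
|A_k-A_k^*|,\quad|\phi_k-\phi_k^*|,\quad|\phi_k'-(\phi_k^*)'|\ \le\ E_I\epsilon
\qquad\text{on }\RR .
\]
\end{cor}

\section{Examples}\label{sec:examples}

In both examples $T=0$, $\sigma$ is constant and $f$ is harmonic. We may thus
let $\epsilon$ and $\sigma$ tend to zero, and the error bounds of CCW then tend
to zero.

\subsection{The factor of two}\label{ex:half}
For $f(t)=\cos2\pi t$ and $c_1<1<c_2$ we have
$W_f(a,b)=\frac12\sqrt a\,e^{2\pi ib}\overline{\widehat\psi(a)}$. Hence (i) fails
without the factor $1/2$, and the reconstruction without the factor $2$ returns
half the signal. The correction amounts to doubling the wavelet transform.

\subsection{The sampling interval}\label{ex:alias}
Take $c_1=1/2$, $c_2=12/5$, $d=1/3$ and $\Delta=1/9$. The condition in CCW
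permits $\tau=1/3$. The function $f(t)=\cos2\pi t+\cos2\pi(2t+\frac12)$ is in the
class and vanishes at every sampling point. The estimators therefore see only
noise, while both components have amplitude one, and (iii) fails.

The bound in (A3) cannot be increased. Suppose that $\widehat\psi$ has no zero in
$(1-\Delta,1+\Delta)$, let $\tau$ be slightly above the bound, and put
$a=(1-\Delta)/c_2$. For $\nu<c_2$ close enough to $c_2$, the point
$\xi=a(1/\tau-\nu)$ lies in $(1-\Delta,1+\Delta)$. For $f(t)=A\cos2\pi\nu t$,
Poisson summation gives
$W_{\bs f}(a,0)-W_f(a,0)=\frac12A\sqrt a\,\overline{\widehat\psi(\xi)}\neq0$, so
(i) fails.

\section{Discussion}\label{sec:discussion}

The robustness of SST follows from its exactness on harmonic signals and a
second-moment bound for a linear remainder. We note three limits of scope.
\begin{itemize}
\item As in CCW, the bounds hold at each fixed time. For uniformity in time,
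under stronger conditions on the errors, see \citet{WZ}.
\item As in CCW, the component estimator integrates over the true band $Z_k(b)$.
The error made in locating this band from the data is not analyzed.
\item We have not revisited Theorem 2.1 of CCW, which gives explicit constants
for identifiability of a single component by a separate argument.
\end{itemize}

\newpage
\begin{center}\large\bf Supplementary Materials\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proof of Theorem \ref{thm:c}}\label{proof:c}

Fix $b$, let $a\in I$, and let $g$ stand for either $g_0$ or $g_1$. We omit the
arguments $(a,b)$ and write $C$ for constants depending only on $c_1,c_2,d$.
Note that $\Delta<\min\{d,1/2\}$.

\step{Step 0: Two elementary bounds.}
Fix $\kappa\in\mathcal S$ with $\widehat\kappa(\xi)=(2\pi i\xi)^{-1}$ on
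$[\frac12,\frac32]$. Then $\psi^{(j)}=\kappa^{(j+1)}*\psi$. Using
$1+|x+y|\le(1+|x|)(1+|y|)$ and rescaling by $a\in[1/(2c_2),3/(2c_1)]$, we get
\begin{equation}\label{moments}
\int(1+|t-b|)^r|g^{(j)}(t)|\ud t\le B_jM_r\qquad(r=0,1,2,\ \ j\ge0),
\end{equation}
where $B_j$ depends only on $j,c_1,c_2$. Next,
$(1+|\xi|)^l|\widehat v(\xi)|\le2^l(\|v\|_1+\|v^{(l)}\|_1)$, so by (A2)
\begin{equation}\label{Phi}
\|\Phi(v)\|\le2^l\sqrt{C_\eta}\,\big(\|v\|_1+\|v^{(l)}\|_1\big).
\end{equation}
By density, $\Phi$ and \eqref{Phi} extend to the Sobolev space $W^{l,1}$, which
contains $\sigma\mathcal S$. In particular $W_{\sigma\Phi}$ and $V_{\sigma\Phi}$
are defined and mean-square continuous in $(a,b)$; we take jointly measurable
versions.

\step{Step 1: The frozen signal.}
Put $z_k=A_k(b)e^{2\pi i\phi_k(b)}$, $\nu_k=\phi_k'(b)$ and
\[
p(t)=\re\sum_{k=1}^Kz_ke^{2\pi i\nu_k(t-b)}.
\]
For $u(t)=e^{2\pi i\xi(t-b)}$ we have
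$W_u=\sqrt a\,\overline{\widehat\psi(a\xi)}$ and $V_u=\xi W_u$. These vanish if
$\xi=-\nu_k$, and also if $\xi=\nu_k$ and $a\notin Z_k$. The intervals $Z_k$ are
disjoint because $\nu_k/\nu_{k-1}>(1+\Delta)/(1-\Delta)$. With the normalization
in (A1), this gives
\begin{equation}\label{exact}
W_p=\frac{\sqrt a}{2}\sum_{k=1}^Kz_k\overline{\widehat\psi(a\nu_k)},\qquad
V_p=\nu_kW_p\ \text{ on }Z_k,\qquad
2\int_{Z_k}W_p\ud m=z_k .
\end{equation}

\step{Step 2: The remainder.}
We bound the three terms of $Y-p=(f-p)+T+\sigma\Phi$. Since
$|A_k(t)-A_k(b)|\le\epsilon c_2|t-b|$ and
$|\phi_k(t)-\phi_k(b)-\nu_k(t-b)|\le\frac12\epsilon c_2|t-b|^2$,
\begin{equation}\label{taylor}
|f(t)-p(t)|\le C\epsilon(1+|t-b|)^2 .
\end{equation}
Thus $|(f-p)(g)|\le CM_2\epsilon$ by \eqref{moments}. As $T$ is real, (A1) gives
$|T(g)|\le C_T\epsilon$. For the noise, write
$\sigma g=\sigma(b)g+(\sigma-\sigma(b))g$. The function $\sigma-\sigma(b)$ and
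its first $l$ derivatives are bounded by $\epsilon_\sigma(1+|t-b|)$. So
\eqref{Phi}, Leibniz' rule and \eqref{moments} give
$\|\Phi(\sigma g)\|\le B\sqrt{C_\eta}\,M_1(\sigma(b)+\epsilon_\sigma)$, where $B$
depends only on $l,c_1,c_2$. Hence there are constants as in (N1) such that, for
all $a\in I$,
\begin{equation}\label{remainder}
\begin{gathered}
|W_{f-p}|+|V_{f-p}|+|W_T|+|V_T|\le E_0\epsilon,\\
\|N(a)\|\le Q,\quad\text{where }N(a):=|W_{\sigma\Phi}|+|V_{\sigma\Phi}|.
\end{gathered}
\end{equation}
Put $D(a)=E_0\epsilon+N(a)$. Each of $|W_{Y-p}|$, $|V_{Y-p}|$ and $|W_{Y-f}|$ is
at most $D(a)$. For a finite non-random measure $\mu$ on $I$, Minkowski's
inequality gives $\|\int N\ud\mu\|\le\mu(I)Q$, and Chebyshev's inequality then
gives
\begin{equation}\label{key}
\Pr\Big\{\int_ID\ud\mu\le\mu(I)\,\rho\Big\}>1-\gamma^{-2}.
\end{equation}

\step{Step 3: Coefficients and frequencies.}
Let $\mu$ be the unit mass at $a$, so that the event in \eqref{key} is
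$\{D(a)\le\rho\}$. On it $|W_Y-W_p|\le\rho$, which is (i). Under the hypothesis
of (ii) we also have $|W_Y|\ge|W_f|-\rho>|W_f|/2$, and by \eqref{exact}
\[
|\omega_Y-\nu_k|=\frac{|V_{Y-p}-\nu_kW_{Y-p}|}{|W_Y|}
\le\frac{2(1+c_2)\rho}{|W_f|}.
\]

\step{Step 4: Components.}
Let $\mu$ be the restriction of $m$ to $Z=\bigcup_kZ_k$. Thresholding moves a
complex number by at most $\Gamma$. So on the event in \eqref{key}, for all $k$
and $\Gamma$, \eqref{exact} gives
\[
|\widetilde f_k^{\,\Gamma,\CC}(b)-z_k|\le2\int_{Z_k}(D+\Gamma)\ud m
\le2m(Z)(\rho+\Gamma).
\]
This is (iii), since
$m(Z_k)=\sqrt{\nu_k}\int_{1-\Delta}^{1+\Delta}x^{-3/2}\ud x\le6\sqrt{c_2}\,\Delta$.

\step{Step 5: Trend.}
Let $R(b)=2\re\int_IW_Y\ud m$. By \eqref{exact}, $f(b)=2\re\int_IW_p\ud m$. The
noise is centered and $m(I)\le3\sqrt{c_2}$, so \eqref{remainder} gives
$|\EE R(b)-f(b)|\le6\sqrt{c_2}E_0\epsilon$. This holds for every $b$. As
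$\sigma$ is bounded, $\EE|W_Y|$ is bounded on $I\times\RR$, and Fubini's theorem
yields
\[
|\EE\widetilde T(\varphi_{h,b})-T(\varphi_{h,b})|
=\Big|\int(f-\EE R)\,\varphi_{h,b}\ud t\Big|
\le6\sqrt{c_2}\,E_0\|\varphi\|_1\epsilon .
\]
Finally $T(\varphi_{h,b})\to T(b)$ as $h\to0$. Indeed, if $\theta\in C_c^\infty$
equals one near $b$, then $\theta T$ is bounded and continuous, and
$(1-\theta)\varphi_{h,b}\to0$ in $\mathcal S$. This proves (iv). \qed

\section{Proof of Theorem \ref{thm:d}}\label{proof:d}

Parts (i)--(iii) were deduced from \eqref{exact} and \eqref{remainder} alone, so
we check these two statements for sampled data.

\step{Step 1: Seasonality and noise.}
Suppose that $\widehat u$ is supported in $[-c_2,c_2]$. Then $u$ is smooth with
derivatives of polynomial growth, so $ug\in\mathcal S$. Moreover
$\widehat{ug}(\xi)=0$ for $|\xi|\ge c_2+(1+\Delta)/a$, and this number is at most
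$2c_2/(1-\Delta)\le1/\tau$. By Poisson summation,
\begin{equation}\label{poisson}
\bs u(g)=\sum_{j\in\ZZ}\widehat{ug}(j/\tau)=u(g).
\end{equation}
In particular \eqref{exact} holds for $\bs p$.

An absolutely continuous $v$ satisfies
$\tau\sum_j|v(j\tau)|\le\|v\|_1+\tau\|v'\|_1$. Applying this to
$v=(1+|t-b|)^rg$ and using \eqref{moments}, we get
\begin{equation}\label{riemann}
\tau\sum_{j\in\ZZ}(1+|j\tau-b|)^r|g(j\tau)|\le CM_r\qquad(r=0,1,2).
\end{equation}
With \eqref{taylor} this gives $|(\bs f-\bs p)(g)|\le CM_2\epsilon$, and hence
also $|W_{\bs f}-W_f|\le CM_2\epsilon$. For the noise, the triangle inequality
and (A3) give
\[
\Big\|\tau\sum_j\sigma(j\tau)\Phi_j\,g(j\tau)\Big\|
\le\tau\sum_j\big(\sigma(b)+\epsilon_\sigma|j\tau-b|\big)|g(j\tau)|
\le CM_1(\sigma(b)+\epsilon_\sigma).
\]
The constant here and in \eqref{riemann} depends only on $c_1,c_2$.

\step{Step 2: The sampled trend.}
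We show that $T$ is uniformly within $O(\epsilon)$ of a band-limited function.
Let $a_1=(1+\Delta)/c_1$. From $\psi=(\kappa*\psi)'$ and (A1), for $0<s\le a_1$
and $t\in\RR$,
\[
|W_T(s,t)|=\Big|s\int\kappa(y)\,T'(\psi_{s,t+sy})\ud y\Big|
\le s\|\kappa\|_1C_T\epsilon .
\]
(This is the usual proof of Bohr's reverse Bernstein inequality.) Therefore
\[
T_1(t):=\lim_{\delta\to0}\,2\re\int_\delta^{a_1}W_T(s,t)s^{-3/2}\ud s
\]
exists uniformly in $t$, is continuous, and satisfies
$\|T_1\|_\infty\le CC_T\epsilon$. The integral over $[\delta,a_1]$ has Fourier
transform
$\widehat T(\xi)\int_\delta^{a_1}\overline{\widehat\psi(s\xi)}s^{-1}\ud s$. The
factor multiplying $\widehat T$ is $0$ for $\xi\le0$ and $1$ for
$c_1\le\xi\le(1-\Delta)/\delta$. Since $T$ is real, it follows that
$\widehat{T_1}=\widehat T$ on $\{|\xi|>c_1\}$. So \eqref{poisson} applies to
$u=T-T_1$, and by \eqref{moments} and \eqref{riemann},
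\[
|\bs T(g)|=|T(g)+\bs T_1(g)-T_1(g)|\le(1+CM_0)C_T\epsilon .
\]
This establishes \eqref{remainder} for sampled data, and with it (i)--(iii).

\step{Step 3: The trend estimator.}
At $b=n\tau$, \eqref{exact} gives
$\widetilde T_n-T(b)=\sigma(b)\Phi_n-2\re\int_IW_{\bs Y-\bs p}\ud m$. Its modulus
is at most $2m(I)E_0\epsilon+X$, where $X=\sigma(b)|\Phi_n|+2\int_IN\ud m$. Since
$\|X\|\le\sigma(b)+2m(I)Q$ and $m(I)\le3\sqrt{c_2}$, Chebyshev's inequality
finishes the proof. \qed

\section{Proof of Corollary \ref{cor:id}}

As in CCW, we compare wavelet transforms. Choose $\psi$ as in (A1), depending
only on $d$, with $\widehat\psi(1)\ne0$. All implied constants depend only on
$c_1,c_2,d$. Freeze the two representations at $b$ to obtain $p$ and $p^*$. By
\eqref{taylor} and \eqref{moments}, $W_{p-p^*}$ and $V_{p-p^*}$ are
$O(\epsilon)$ on $I$.

At $a=1/\nu_k$ we have $|W_p|\ge c_1|\widehat\psi(1)|/(2\sqrt{c_2})$. For small
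$\epsilon$, $|W_{p^*}|$ is at least half this number, so $a\in Z_j^*$ for some
$j$. By \eqref{exact},
\[
(\nu_k-\nu_j^*)W_{p^*}=V_{p-p^*}-\nu_kW_{p-p^*}=O(\epsilon),
\]
whence $\nu_k-\nu_j^*=O(\epsilon)$. Frequencies within a representation differ
by at least $2dc_1$, so for small $\epsilon$ the map $k\mapsto j$ is strictly
increasing. By symmetry $K=K^*$, and then $j=k$.

Since $\widehat\psi$ is Lipschitz, the bound $W_{p-p^*}=O(\epsilon)$ at
$a=1/\nu_k$ now gives $z_k-z_k^*=O(\epsilon)$. Both numbers have modulus at
least $c_1$. Hence $A_k(b)-A_k^*(b)=O(\epsilon)$, and $\phi_k(b)-\phi_k^*(b)$ is
within $O(\epsilon)$ of an integer. By continuity, this integer does not depend
on $b$ when $\epsilon$ is small. \qed

\end{document}
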